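\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\indi}{\mathbf{1}}
\newcommand{\dif}{\mathrm{d}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\allowdisplaybreaks

\begin{document}
\title{Sample Complexities of Estimating Gumbel--Max Watermark Proportions for Every Alphabet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many tokens are needed to estimate, within error $\tau$, the fraction of a text that carries a Gumbel--max watermark? Suppose that the alphabet has $d+1$ tokens, that the unknown next-token probabilities are at most $1-\Delta$, and that the verifier sees the full pseudorandom vectors. Chai and Wang obtained the sample complexity $\tau^{-2}\Delta^{-d}$ for fixed $d$ and small $\tau$, and left growing alphabets open. We determine the logarithm of the sample complexity up to absolute constants, jointly in $(\tau,\Delta,d)$. As $\tau\to0$, we also find its leading constant outside the critical window $d\asymp\log(1/\tau)/\Delta$. Below the window, the power of $1/\Delta$ is the approximate degree of the $d$-bit OR function, which has order $\min\{d,\sqrt{d\log(1/\tau)}\}$, and a new estimator attains it. Above the window, full observation does not improve the exponent that the scalar pivotal statistics achieve.
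\end{abstract}
\tableofcontents

\section{Introduction}
A watermark lets the holder of a key check whether a large language model produced a text. When human and machine writing are mixed, one also wants the fraction of tokens that carry the watermark. Chai and Wang~\cite{CW} studied the sample complexity of this task for the Gumbel--max watermark~\cite{AK}. They treated a verifier who keeps one number per token over an unrestricted alphabet, and a verifier who keeps all the data over an alphabet of fixed size. Since language models have large alphabets, we ask how the second problem depends on the alphabet size.

We use the model of \cite{LWH,CW}. The alphabet $\cW$ has $K=d+1\ge2$ tokens. At position $t$ there is an unknown next-token prediction (NTP) distribution $P_t=(p_{t,v})_{v\in\cW}$ and a vector $U_t$ of independent uniform variables. Put $X_{t,v}=-\log U_{t,v}$; these are standard exponential variables. Independently over $t=1,\dots,N$, the token is
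\[
w_t=\begin{cases}
\arg\min_{v}X_{t,v}/p_{t,v}&\text{with probability }\varepsilon,\\
\text{a draw from $P_t$ independent of $X_t$}&\text{with probability }1-\varepsilon.
\end{cases}
\]
Each $P_t$ is \emph{regular}: $\max_vp_{t,v}\le1-\Delta$ for a known $\Delta\in(0,1-1/K]$. Under \emph{full observation} the verifier sees all pairs $(X_t,w_t)$. Under \emph{pivotal reduction} it sees only the numbers $X_{t,w_t}$.

Let $N^*=N^*(\tau,\Delta,d)$ be the least $N\ge1$ for which some estimator, possibly randomized and based on full observation, satisfies $\PP(|\widehat\varepsilon-\varepsilon|>\tau)\le1/4$ for all $\varepsilon\in[0,1]$ and all regular $P_1,\dots,P_N$. Taking a median reduces the failure probability to $\delta$ at the cost of a factor $O(\log(1/\delta))$. Write
\[
L=\log(1/\tau),\qquad \beta=\frac{\Delta}{1-\Delta},\qquad \kappa_\Delta=\frac2\pi\arctan\sqrt\Delta .
\]
The pivotal estimator and the event-counting estimator of \cite{CW} give, respectively,
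\begin{equation}\label{eq:known}
N^*\le(C/\tau)^{1/\kappa_\Delta}\qquad\text{and}\qquad N^*\le C\tau^{-2}\Delta^{-d}.
\end{equation}
For $\Delta\le1/2$, the full-observation lower bound proved there has order $\tau^{-2}\beta^{-d}/(d+1)!$ and requires $\tau\lesssim2^{-d}/d$. Section~5 of \cite{CW} points out the resulting gap for growing alphabets.

\subsection{Main Results}
The answer involves a quantity from Boolean complexity. For $0\le j\le d$, define
\[
E_j=\min_{\deg A\le j}\ \max_{m\in\{0,\dots,d\}}\bigl|A(m)-\indi\{m=0\}\bigr|,\qquad k(\tau)=\min\{j:E_j\le\tau\},
\]
where $A$ ranges over real polynomials. The integer $k(\tau)$ is the $\tau$-approximate degree of the OR of $d$ bits. By \cite{BCWZ}, it has order $\sqrt{d(d\wedge L)}$ for $\tau\le1/3$. Put
\[
\rho=\frac{d\wedge L}{d\Delta}.
\]

\begin{Theorem}\label{thm:main}
For all $\tau\in(0,1/3]$, $\Delta\in(0,1/2]$ and $d\ge1$, with absolute implied constants,
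\begin{equation}\label{eq:main}
\log(eN^*)\asymp\begin{cases}
L+d\log(1/\Delta),& d\le L,\\[2pt]
\sqrt{dL}\,\log\dfrac{eL}{d\Delta},& L\le d\le L/\Delta,\\[6pt]
L/\sqrt\Delta,& d\ge L/\Delta.
\end{cases}
\end{equation}
Moreover, let $\tau\to0$, with $d$ and $\Delta\le1/2$ depending on $\tau$ in any way. Then
\begin{equation}\label{eq:sharp}
\log N^*=(1+o(1))\cdot\begin{cases}
2L+k(\tau)\log\rho,&\text{if }d\Delta/L\to0,\\
L/\kappa_\Delta,&\text{if }d\Delta/L\to\infty.
\end{cases}
\end{equation}
\end{Theorem}

\paragraph{Approximate degree governs moderate alphabets.}
In the middle range of \eqref{eq:main}, both bounds in \eqref{eq:known} can be far from optimal. For fixed $\tau$ and $\Delta=d^{-2}$, the better of them is $e^{\Theta(d)}$, whereas $N^*=e^{\Theta(\sqrt d\log d)}$. We also obtain the exact power of $\Delta$ at a fixed accuracy.

\begin{Corollary}\label{cor:degree}
Fix $d$ and $\tau\in(0,1/3]\setminus\{E_0,\dots,E_d\}$. Then $N^*\asymp_{d,\tau}\Delta^{-k(\tau)}$ for $\Delta\in(0,1/2]$.
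\end{Corollary}

\paragraph{Large alphabets remove the advantage of full observation.}
For fixed $\Delta$, the exponent of $1/\tau$ reaches the pivotal value once the alphabet is more than logarithmically large.

\begin{Corollary}\label{cor:threshold}
Fix $\Delta\in(0,1)$, and let $\tau\to0$ with $d=d(\tau)$. Then $N^*=\tau^{-1/\kappa_\Delta+o(1)}$ if and only if $d/L\to\infty$. Furthermore, $N^*\asymp_\Delta\tau^{-1/\kappa_\Delta}$ if $d\ge L^4$, and $N^*=o(\tau^{-1/\kappa_\Delta})$ if $d=o(L^2)$.
\end{Corollary}

\paragraph{Event counting is optimal at very high accuracy.}
For $\Delta\le1/3$ and $\tau\le(c/d)^d$, Theorem~\ref{thm:lower_small} gives $N^*\asymp\tau^{-2}\Delta^{-d}$ with absolute constants. This removes the factorial gap of \cite{CW} in that range.

\subsection{Related Work}
\paragraph{Watermark proportions.}
Li et al.~\cite{LWH} introduced the estimation problem and obtained parametric rates using auxiliary watermarked samples. The closest work to ours is \cite{CW}, which needs no such samples. Its lower bound for pivots matches the exponent in \eqref{eq:known} up to a constant factor, but does not apply to a verifier with full observation. We use its Laguerre score and its slit-disk inequality, both restated in Appendix~\ref{app:aux}. Our priors with one heavy token and several equal light tokens extend its full-observation construction. Lattimore~\cite{Lat} used symmetric NTP priors to prove lower bounds for detection. Other recent papers concern prevalence across documents \cite{HH,Ye} and simultaneous inference on proportions \cite{HZSX}. We know of no earlier determination of the joint dependence of $N^*$ on $(\tau,\Delta,d)$.

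\paragraph{Polynomial approximation and duality.}
The approximate degree of OR was determined by Nisan and Szegedy~\cite{NS} for constant error, and by Buhrman, Cleve, de Wolf and Zalka~\cite{BCWZ} for small error. It is closely tied to approximate inclusion--exclusion \cite{LN,KLS}. The polynomial with which we remove small Hamming weights in Appendix~\ref{app:moderate} follows the exact-search idea of \cite{BCWZ,dW}. Our proof for large alphabets combines the dual of Le Cam's method with complex analysis, as was done for population recovery in \cite{PSW,DOS} and more generally in \cite{PW}. The new steps are the reduction of the full watermark experiment to these approximation problems and its control uniformly in $d$.

\subsection{Paper Organization}
Sections~\ref{sec:or} and \ref{sec:tilt} construct the estimators, and Section~\ref{sec:lower} gives three lower bounds. Section~\ref{sec:discussion} describes what remains open. Appendices~\ref{app:upper} and \ref{app:lower} complete the proofs of these bounds. Appendix~\ref{app:main} deduces the main results, and Appendix~\ref{app:aux} collects the cited facts.

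\subsection{Notation}
Positive constants $c,C$ may change from line to line. They, and the constants in $\lesssim$ and $\asymp$, are absolute unless a dependence is indicated. For a nonnegative vector $q$, the sum of its coordinates is $|q|$. For a signed measure $\sigma$, the total mass of $|\sigma|$ is $\|\sigma\|$. The forward difference is $\nabla A(m)=A(m+1)-A(m)$. For $f(z)=\sum_jf_jz^j$ on the unit disk $\bbD$, we put $\|f\|_{H^2}^2=\sum_j|f_j|^2$, the mean of $|f|^2$ on the unit circle.

\section{Estimation over Small and Moderate Alphabets}\label{sec:or}
Condition on a watermarked position having token $w$, and put $q_v=p_v/p_w$ for $v\ne w$. The conditional density of $X$ is proportional to $e^{-\sum_vx_v}\indi\{x_v\ge q_vx_w\ \forall v\neq w\}$. This gives the standard representation
\begin{equation}\label{eq:rep}
X_w\text{ is exponential with rate }1+|q|,\qquad X_v=q_vX_w+\xi_v\quad(v\ne w),
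\end{equation}
where the $\xi_v$ are standard exponentials, independent of each other and of $X_w$. Regularity gives $|q|\ge\beta$. At a non-watermarked position, \eqref{eq:rep} holds with $q=0$. Write $\E_q$ for expectation under \eqref{eq:rep}.

\begin{Lemma}\label{lem:score}
Suppose that a score $\phi(X,w)$ satisfies, for every $w$,
\[
|\E_0\phi-1|\le\alpha,\qquad \sup_{|q|\ge\beta}|\E_q\phi|\le\alpha,\qquad \sup_q\E_q\phi^2\le V,
\]
where $V>0$. Then $N^*(\alpha+\gamma,\Delta,d)\le\lceil4V/\gamma^2\rceil$ for every $\gamma>0$.
\end{Lemma}
\begin{proof}
The estimator $1-N^{-1}\sum_t\phi(X_t,w_t)$ has bias at most $\alpha$ and variance at most $V/N$. Apply Chebyshev's inequality.
\end{proof}

The mean of the score must therefore separate $q=0$ from $|q|\ge\beta$. We turn each $q_v$ into a number $y_v\in[0,1]$ that has an unbiased estimate, and apply a low-degree approximation of $1-\mathrm{OR}$ to these estimates.

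Fix $k\in\{1,\dots,d\}$ and $\gamma\in(0,1)$. Let $A$ attain $E_k$. Its multilinear extension is
\[
\bar A(y)=\sum_{x\in\{0,1\}^d}A(|x|)\prod_vy_v^{x_v}(1-y_v)^{1-x_v}=\sum_{j=0}^k\nabla^jA(0)\,e_j(y),
\]
where $e_j$ is the elementary symmetric polynomial. With $\lambda=(d\wedge\log(1/\gamma))/\beta$, define
\begin{equation}\label{eq:phi}
Z_v=\Bigl(\frac{\lambda X_v}{X_w}\wedge1\Bigr)-\frac{\lambda}{X_w}\indi\{\lambda X_v<X_w\},\qquad
\phi(X,w)=e^k\,\indi\{X_w\ge k\}\,\bar A\bigl((Z_v)_{v\ne w}\bigr).
\end{equation}
Given $A$, the score takes $O(dk)$ arithmetic operations per token.

\begin{Lemma}\label{lem:bv}
Let $y_v=(\lambda q_v)\wedge1$. For every $q$, the score \eqref{eq:phi} satisfies
\[
\E_q\phi=e^{-k|q|}\bar A(y),\qquad \E_q\phi^2\le C^k(1+\lambda/d)^k.
\]
\end{Lemma}
The proof is in Appendix~\ref{app:bv}.

\begin{Theorem}\label{thm:upper_or}
For $1\le k\le d$ and $\gamma\in(0,1)$,
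\[
N^*(E_k+2\gamma,\Delta,d)\le\frac{C^k}{\gamma^2}\Bigl(1+\frac{d\wedge\log(1/\gamma)}{d\beta}\Bigr)^k.
\]
\end{Theorem}
\begin{proof}
On $[0,1]^d$ we have $|\bar A(y)-\prod_v(1-y_v)|\le E_k$. The product is $1$ when $q=0$. Now let $|q|\ge\beta$. If $\lambda\beta=d$, some $y_v$ equals $1$ and the product vanishes. Otherwise the product is at most $e^{-\lambda|q|}\le\gamma$. By Lemma~\ref{lem:bv}, we may apply Lemma~\ref{lem:score} with $\alpha=E_k+\gamma$.
\end{proof}

\section{Estimation over Large Alphabets}\label{sec:tilt}
For large $d$ we start from the Laguerre score $\psi(X_w)$ of \cite{CW} and reweight it using the remaining coordinates:
\begin{equation}\label{eq:tilt}
\phi(X,w)=\psi(X_w)\prod_{v\ne w}(1+\theta)e^{-\theta X_v},\qquad\theta\ge0.
\end{equation}
The weight widens the effective gap from $\beta$ to $(1+\theta)\beta$. It multiplies the second moment by at most $e^{d\theta^2}$.

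\begin{Theorem}\label{thm:upper_tilt}
Let $\tau\in(0,1)$, $\theta\ge0$ and $\Delta_\theta=(1+\theta)\Delta/(1+\theta\Delta)$. Then
\[
N^*\le5e^{d\theta^2}(16/\tau)^{1/\kappa_{\Delta_\theta}}.
\]
Consequently, $N^*\le C_\Delta\tau^{-1/\kappa_\Delta}\exp\bigl(-c_\Delta\min\{L,L^2/d\}\bigr)$.
\end{Theorem}
The proof is in Appendix~\ref{app:tilt}. The case $\theta=0$ is the pivotal bound in \eqref{eq:known}.

\section{Information-Theoretic Lower Bounds}\label{sec:lower}
All our priors are invariant under permutations of the alphabet. Given $q\in[0,\infty)^d$, choose a uniform token $u$ and give it weight $1$. Assign the weights $q_1,\dots,q_d$ to the other tokens in random order, and normalize to obtain an NTP distribution. Let $Q_q$ be the resulting law of a watermarked pair $(X,w)$. Call $q$ regular if this NTP distribution is regular. This holds whenever $|q|\ge\beta$ and $\max_vq_v\le1$.

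Under $Q_0$, the token is uniform and independent of $X$. This is also the law of a non-watermarked pair under any invariant prior. We call a law \emph{feasible with proportion $\varepsilon$} if it equals $(1-\varepsilon)Q_0+\varepsilon\int Q_q\,\Lambda(\dif q)$ for a probability measure $\Lambda$ on regular vectors. Drawing the $P_t$ independently from the corresponding prior produces i.i.d.\ observations from this law.

\begin{Lemma}[Le Cam's method]\label{lem:lecam}
Suppose that $Q+D$ and $Q-D$ are feasible, with proportions more than $2\tau$ apart. Then $N^*\chi^2\ge1/5$, where $\chi^2=\int(\dif D/\dif Q)^2\,\dif Q$.
\end{Lemma}
\begin{proof}
With $N=N^*$ samples, the estimator yields a test between the two laws with both errors at most $1/4$. Their $N$-fold products are therefore at total variation distance at least $1/2$. One of them is at distance at least $1/4$ from $Q^{\otimes N}$. By Cauchy--Schwarz, $(1+\chi^2)^N-1\ge1/4$, so $N\chi^2\ge\log(5/4)>1/5$.
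\end{proof}

The first two lower bounds use the following family. Fix an integer $m_0$ with $\beta\le m_0\le d$, and put
\begin{equation}\label{eq:param}
a=\beta/m_0,\qquad b=ad,\qquad r^2=\frac b{1+b},\qquad \cM=\{0\}\cup\{m_0,\dots,d\}.
\end{equation}
Let $\mu_m$ be $Q_q$ for the vector $q$ with $m$ entries equal to $a$ and the rest zero. Then $\mu_0=Q_0$, and this vector is regular for $m\ge m_0$. For a signed measure $\sigma$ on $\cM$, write $\mu_\sigma=\sum_m\sigma(m)\mu_m$. Define
\[
J_u=\#\{v\ne u:X_v<aX_u\},\qquad G_m(j)=\prod_{i=0}^{j-1}\Bigl(1-\frac m{d-i}\Bigr)\quad(0\le j\le d).
\]
Thus $G_m(j)$ is the probability that a uniform $m$-subset of $d$ items misses a given $j$-subset. It is a polynomial of degree $j$ in $m$. A token has \emph{rank} $i$ if its coordinate of $X$ is the $i$-th smallest.

\begin{Lemma}\label{lem:rank}
Under $\mu_m$ and given $(X,u)$, the selected token is $u$ with probability $G_m(J_u)$. For $1\le i\le J_u$, it has rank $i$ with probability $G_m(i-1)-G_m(i)$. Moreover, for distinct tokens $u,u'$ and $j\ge1$,
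\[
\PP(J_u\ge j)\le r^{2j},\qquad \PP(J_u\ge j,\ J_{u'}\ge j)\le\Bigl(\frac b{2+b}\Bigr)^j.
\]
\end{Lemma}
\begin{proof}
A token $v$ of weight $a$ beats $u$ exactly when $X_v<aX_u$. As $a\le1$, the tokens satisfying this inequality have ranks $1,\dots,J_u$. The first of them with positive weight is selected, and $u$ is selected if there is none. This proves the first two statements.

The variable $aX_u$ is exponential with rate $1/a$. By memorylessness, each successive arrival among the other coordinates precedes it with conditional probability at most $d/(d+1/a)=r^2$. The same argument applied to $a(X_u\wedge X_{u'})$, which has rate $2/a$, gives the last bound.
\end{proof}

\subsection{Lower Bound for Small and Moderate Alphabets}
By Lemma~\ref{lem:rank}, two priors on $m$ whose moments agree below order $k$ give the same conditional law of the token unless $J_u\ge k$. This event is rare when $b$ is small. The dual of the problem defining $E_{k-1}$ supplies such priors with different masses at $m=0$.

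\begin{Theorem}\label{thm:lower_moderate}
Let $\tau\le1/3$, $\Delta\le1/2$, $k=k(\tau)$ and $\eta\in[0,1)$. Then
\[
N^*\ge\frac15\Bigl(\frac{E_{k-1}}\tau\Bigr)^2\Bigl(1+\frac{\max\{1,\eta^2k^2/(16d)\}}{d\beta}\Bigr)^{(1-\eta)k}.
\]
\end{Theorem}
The proof is in Appendix~\ref{app:moderate}. The parameter $\eta$ gives up a fraction of the degree in exchange for a larger $m_0$, which makes $b$ smaller.

\subsection{Lower Bound for Large Alphabets}
\begin{Theorem}\label{thm:lower_large}
Let $\tau\le1/3$ and $\Delta,\eta\in(0,1)$. If $d\ge CL/(\eta^3\Delta)$, then
\[
N^*\ge(c/\tau)^{(1-\eta)/\kappa_\Delta}.
\]
The constants depend only on a lower bound for $1-\Delta$, so they are absolute for $\Delta\le1/2$.
\end{Theorem}
Taking $\eta=1/L$ gives $N^*\ge(c/\tau)^{1/\kappa_\Delta}$ for $d\ge CL^4/\Delta$. At this alphabet size, the pivotal estimator of \cite{CW} has optimal error up to a constant factor, even among estimators that see all the data.

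The proof, in Appendix~\ref{app:large}, has three parts. By duality, a small sample complexity yields a function $h(m)$ that approximates $\indi\{m=0\}$ on $\cM$ and has small coefficients in terms of the $G_m(j)$. Averaging over a binomial $m$ turns $G_m(j)$ into a monomial, and $h$ into a function with small $H^2$ norm. Finally, such a function cannot be small on a slit and large at a nearby point.

\subsection{Lower Bound at Very High Accuracy}
\begin{Theorem}\label{thm:lower_small}
There is an absolute $c>0$ such that, for $\Delta\le1/3$ and $\tau\le(c/d)^d$,
\[
\frac1{80e}\,\tau^{-2}\Delta^{-d}\le N^*\le5\,\tau^{-2}\Delta^{-d}.
\]
\end{Theorem}
The upper bound comes from the score $\Delta^{-d}\indi\{\sum_{v\ne w}X_v<\beta X_w\}$ of \cite{CW}. In the ratios $X_v/X_w$, this event is a simplex. The perturbation in the lower bound of \cite{CW} lives on the enclosing cube, which costs a factor $d!$. Appendix~\ref{app:small} constructs a perturbation that lives on a slightly enlarged simplex.

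\section{Discussion}\label{sec:discussion}
\paragraph{The critical window.}
When $d\asymp L/\Delta$, Theorem~\ref{thm:main} gives the order of $\log N^*$ but not its leading constant. For fixed $\Delta$, Theorem~\ref{thm:upper_tilt} shows that $\limsup\log N^*/L$ is then strictly below $1/\kappa_\Delta$. We do not know its value.

\paragraph{Constant-factor optimality of pivots.}
Corollary~\ref{cor:threshold} locates the threshold for the exponent exactly. It places the threshold for $N^*\asymp_\Delta\tau^{-1/\kappa_\Delta}$ only between $d\asymp L^2$ and $d\asymp L^4$.

\appendix
\section{Remaining Proofs of Upper Bounds}\label{app:upper}
\subsection{Proof of Lemma~\ref{lem:bv}}\label{app:bv}
Let $g$ be bounded and Lipschitz on $[0,\infty)$, and let $\xi$ be standard exponential. Integration by parts gives $\E(g-g')(s+\xi)=g(s)$. Applying this also to $g^2$, and using $(g-g')^2=g^2-(g^2)'+(g')^2$, we get
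\[
\operatorname{Var}\bigl((g-g')(s+\xi)\bigr)=\E\,g'(s+\xi)^2.
\]
Condition on $X_w=x\ge k$ and take $g(s)=(\lambda s/x)\wedge1$, so that $Z_v=(g-g')(q_vx+\xi_v)$. The $Z_v$ are independent with means $y_v$. Their variances are at most $(\lambda/x)^2\,\PP(\xi<x/\lambda)\le\lambda/k$. By multilinearity, the conditional mean of $\bar A(Z)$ is $\bar A(y)$. Since $\PP(X_w\ge k)=e^{-k(1+|q|)}$, the formula for $\E_q\phi$ follows.

Expanding $\bar A(Z)$ in the orthogonal products $\prod_{v\in S}(Z_v-y_v)$ gives
\begin{equation}\label{eq:anova}
\E_q[\bar A(Z)^2\mid X_w=x]\le\sum_{|S|\le k}\bigl(\partial_S\bar A(y)\bigr)^2(\lambda/k)^{|S|}.
\end{equation}
For $|S|=j$, the mixed derivative $\partial_S\bar A(y)$ is an average of the values $\nabla^jA(m)$ with $0\le m\le d-j$. Its modulus is therefore at most $\max_{[0,d]}|A^{(j)}|$.

To bound this maximum, interpolate $A$ at $0,h,\dots,kh$, where $h=\lfloor d/k\rfloor\ge d/(2k)$. At these nodes $|A|\le1+E_k\le2$. For complex $z$ within distance $d$ of $[0,d]$, Lagrange's formula gives
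\[
|A(z)|\le2\sum_{i=0}^k\frac{(2d/h)^k}{i!\,(k-i)!}\le\frac{2(8k)^k}{k!}\le2(8e)^k.
\]
By Cauchy's estimate, $|A^{(j)}|\le2(8e)^kj!/d^j$ on $[0,d]$. For $j\le k$ we have $\binom dj(j!/d^j)^2\le j!/d^j\le(k/d)^j$. Hence \eqref{eq:anova} is at most
\[
4(8e)^{2k}\sum_{j=0}^k(\lambda/d)^j\le4(8e)^{2k}(1+\lambda/d)^k.
\]
Multiplying by $e^{2k}\PP(X_w\ge k)\le e^k$ proves the second claim.\qed

\subsection{Proof of Theorem~\ref{thm:upper_tilt}}\label{app:tilt}
Take $\psi$ from Lemma~\ref{lem:laguerre} with parameters $\Delta_\theta$ and $\gamma=\tau/2$, and define $\phi$ by \eqref{eq:tilt}. Put $s=|q|$ and $p=1/(1+(1+\theta)s)$. By \eqref{eq:rep},
\[
\E_q\phi=\E_q\bigl[\psi(X_w)e^{-\theta sX_w}\bigr]=(1+s)p\int_0^\infty\psi(x)\,\frac{e^{-x/p}}p\,\dif x .
\]
This equals $1$ when $s=0$. When $s\ge\beta$, we have $p\le1-\Delta_\theta$ and $(1+s)p\le1$, so $|\E_q\phi|\le\tau/2$. Also,
\[
\E_q\phi^2\le\Bigl(\frac{(1+\theta)^2}{1+2\theta}\Bigr)^d\,\E_q\psi(X_w)^2\le e^{d\theta^2}(\tau/2)^2(16/\tau)^{1/\kappa_{\Delta_\theta}}.
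\]
Lemma~\ref{lem:score} gives the first bound.

The function $\theta\mapsto1/\kappa_{\Delta_\theta}$ has a continuous negative derivative on $[0,1]$. It is therefore at most $1/\kappa_\Delta-c_\Delta\theta$ there, and $N^*\le C_\Delta\tau^{-1/\kappa_\Delta}\exp(d\theta^2-c_\Delta\theta L)$. Choose $\theta=\min\{1,c_\Delta L/(2d)\}$.\qed

\section{Remaining Proofs of Lower Bounds}\label{app:lower}
\subsection{Proof of Theorem~\ref{thm:lower_moderate}}\label{app:moderate}
Use \eqref{eq:param} with $m_0=\lceil\max\{1,\eta^2k^2/(16d)\}\rceil$, so that $\beta\le1\le m_0\le d$. Let $T_n$ be the Chebyshev polynomial of degree $n$. Put $n_i=\lceil\sqrt{d/i}\,\rceil$ and
\[
\Pi(x)=\prod_{i=1}^{m_0-1}T_{n_i}\Bigl(1-\Bigl(1-\cos\frac\pi{2n_i}\Bigr)\frac xi\Bigr).
\]
Then $\Pi(0)=1$, and $\Pi$ vanishes at $1,\dots,m_0-1$. Since $1-\cos(\pi/(2n_i))\le2i/d$, we have $|\Pi|\le1$ on $[0,d]$. Moreover,
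\[
\deg\Pi\le\sum_{i<m_0}2\sqrt{d/i}\le4\sqrt{d(m_0-1)}\le\eta k.
\]
Thus $k'=k-\deg\Pi\ge(1-\eta)k$ is a positive integer.

Suppose that $A$ has degree less than $k'$ and approximates $\indi\{m=0\}$ on $\cM$ with some error. Then $A\Pi$ has degree less than $k$ and approximates it on $\{0,\dots,d\}$ with no larger error. That error is therefore at least $E_{k-1}$. By the duality of $\ell_\infty$ and $\ell_1$, there is a signed measure $\sigma$ on $\cM$ with
\[
\|\sigma\|=1,\qquad\sigma(0)\ge E_{k-1}>\tau,\qquad\sum_m\sigma(m)m^j=0\quad(0\le j<k').
\]
By Lemma~\ref{lem:rank}, the signed conditional law of the token under $\mu_\sigma$, given $(X,u)$, vanishes when $J_u<k'$. It always has norm at most $1$. Hence $\|\mu_\sigma\|\le r^{2k'}$.

For $s\in(\tau/E_{k-1},1]$, take $Q=\mu_{|\sigma|}$ and $D=s\mu_\sigma$. The measures $|\sigma|\pm s\sigma$ are probability measures on $\cM$. So $Q\pm D$ are feasible, with proportions $2s\sigma(0)>2\tau$ apart. Since $|\mu_\sigma|\le Q$,
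\[
\chi^2\le s^2\|\mu_\sigma\|\le s^2\Bigl(1+\frac{m_0}{d\beta}\Bigr)^{-k'}.
\]
Apply Lemma~\ref{lem:lecam} and let $s\downarrow\tau/E_{k-1}$.\qed

\subsection{Proof of Theorem~\ref{thm:lower_large}}\label{app:large}
Constants in this proof may depend on a lower bound for $1-\Delta$. By decreasing $c$, we may assume that $\tau\le1/6$. Write $N=N^*$, and use \eqref{eq:param} with
\[
\eta_0=\eta(1-\Delta)/6,\qquad m_0=\lceil4L/\eta_0^2\rceil\ge1+\beta.
\]
For a large enough $C$, the hypothesis gives $d\ge m_0/(\eta_0\Delta)$. Consequently,
\[
b\ge1/\eta_0\ge1,\qquad y_0:=(1+\eta_0)m_0/d<1,\qquad \Delta':=(1+\eta_0)^2\Delta\le(1+\Delta)/2.
\]

\paragraph{Step 1: a chi-square bound.}
Let $\sigma\ne0$ be a signed measure on $\cM$ with total mass zero. Put
\[
F(j)=\sum_m\sigma(m)G_m(j),\qquad \dot F(j)=F(j-1)-F(j),\qquad
\cE(\sigma)=\sum_{j=1}^dr^{2j}\Bigl(\frac{F(j)^2}b+b\dot F(j)^2\Bigr).
\]
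Let $I$ be the rank of $w$, and let $M_i=\#\{u:J_u\ge i\}$. Summing the probabilities in Lemma~\ref{lem:rank} over $u$ gives
\begin{equation}\label{eq:density}
\frac{\dif\mu_\sigma}{\dif Q_0}(X,w)=F(J_w)+M_I\dot F(I),
\end{equation}
where the last term is zero if $I=K$. Under $Q_0$, the rank $I$ is uniform on $\{1,\dots,K\}$ and independent of $X$.

For the first term, $F(0)=0$ and $F(j)^2-F(j-1)^2\le2|F(j)\dot F(j)|$. Hence
\begin{equation}\label{eq:first}
\E_{Q_0}F(J_w)^2=\sum_{j=1}^dQ_0(J_w\ge j)\bigl(F(j)^2-F(j-1)^2\bigr)\le\cE(\sigma).
\end{equation}
For the second term, put $\omega=(1+b)/(2+b)$. Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:M}
\E M_i^2\le K^2r^{2i}(1/K+\omega^i).
\end{equation}

We offset this factor by a reference law that favors small ranks. Include each token in a set $S$ independently with probability $1-\omega$. Use the NTP distribution that is uniform on $S$ if $|S|\ge1+\beta$, and uniform on $\cW$ otherwise. Both are regular, so the resulting watermarked law $Q_*$ is feasible. Its density with respect to $Q_0$ is $K\pi_I$, where $\pi_i$ is its probability of selecting rank $i$.

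The smallest rank in $S$ equals $i$ with probability $(1-\omega)\omega^{i-1}$. By symmetry, $\PP(v\in S,\ |S|<1+\beta)\le(1+\beta)/K$ for each token $v$. Thus $(1-\omega)\omega^{i-1}\le\pi_i+(1+\beta)/K$. As $1-\omega=1/(2+b)$, we obtain
\begin{equation}\label{eq:ref}
1/K+\omega^i\le Cb\,(1/K+\pi_i).
\end{equation}
Take $Q=\frac13(Q_0+Q_*+\mu_{|\sigma|/\|\sigma\|})$. Its density with respect to $Q_0$ is at least $(1+K\pi_I)/3$. Combining \eqref{eq:density}--\eqref{eq:ref},
\[
\int\Bigl(\frac{\dif\mu_\sigma}{\dif Q}\Bigr)^2\dif Q\le6\cE(\sigma)+\frac6K\sum_{i=1}^d\frac{\E M_i^2}{1+K\pi_i}\dot F(i)^2\le C\cE(\sigma).
\]
If $\|\sigma\|\le1/3$, then $Q\pm\mu_\sigma$ are feasible, with proportions $2|\sigma(0)|$ apart. If also $CN\cE(\sigma)<1/5$, Lemma~\ref{lem:lecam} forces $|\sigma(0)|\le\tau$. By scaling, every $\sigma$ of total mass zero satisfies
\begin{equation}\label{eq:modulus}
|\sigma(0)|\le3\tau\|\sigma\|+B\sqrt{\cE(\sigma)},\qquad\text{where }B=C\tau\sqrt N.
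\end{equation}

\paragraph{Step 2: duality.}
Embed the measures of total mass zero in $\bbR^{\cM}\times\bbR^{2d}$ by
\[
\sigma\mapsto\Bigl(\sigma,\ \bigl(r^jF(j)/\sqrt b,\ r^j\sqrt b\,\dot F(j)\bigr)_{j=1}^d\Bigr).
\]
By \eqref{eq:modulus} and the Hahn--Banach theorem, the functional $\sigma(0)$ extends to the whole space with norm at most $1$ for the norm $3\tau\|\cdot\|_1+B\|\cdot\|_2$. The extension has coefficients of modulus at most $3\tau$ on the first factor. On the second factor it has coefficients $(\alpha_j,\alpha'_j)_{j\le d}$ with Euclidean norm at most $B$.

A function on $\cM$ that is annihilated by all measures of total mass zero is constant. Hence there is $c_0\in\bbR$ such that
\[
h(m)=c_0+\sum_{j=1}^dr^j\Bigl[\frac{\alpha_j}{\sqrt b}G_m(j)+\alpha_j'\sqrt b\,\bigl(G_m(j-1)-G_m(j)\bigr)\Bigr],\qquad 0\le m\le d,
\]
satisfies $|h(m)-\indi\{m=0\}|\le3\tau$ for $m\in\cM$.

\paragraph{Step 3: binomial averaging.}
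The values $h(1),\dots,h(m_0-1)$ may be large, so we start the average at the largest value. Let $n$ maximize $|h|$ on $\{0,\dots,m_0-1\}$, and define the polynomial
\[
H(y)=\E\,h\bigl(n+\mathrm{Bin}(d-n,y)\bigr).
\]
Then $|H(0)|=|h(n)|\ge h(0)\ge1/2$. For $y\in[y_0,1]$, the argument of $h$ stochastically dominates $\mathrm{Bin}(d,y_0)$. By Chernoff's bound, it is below $m_0$ with probability at most $e^{-\eta_0^2m_0/4}\le\tau$. Therefore
\begin{equation}\label{eq:slit}
|H(y)|\le3\tau+\tau|H(0)|\le7\tau|H(0)|\qquad(y_0\le y\le1).
\end{equation}

Take a uniform $n$-subset of $d$ items and add each remaining item independently with probability $y$. Given its size, the resulting set is uniform. It misses a given $j$-set with probability $G_n(j)(1-y)^j$. So the average replaces $G_m(j)$ by $G_n(j)(1-y)^j$. With $z=r(1-y)$, this gives
\[
H(y)=c_0+\frac{f_1(z)+by\,f_2(z)}{\sqrt b},
\]
where
\[
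f_1(z)=\sum_{j=1}^d\Bigl[\alpha_jG_n(j)z^j+rb\,\alpha_j'\bigl(G_n(j-1)-G_n(j)\bigr)z^{j-1}\Bigr],\qquad
f_2(z)=\sum_{j=1}^dr\alpha_j'G_n(j)z^{j-1}.
\]
The difference $G_n(j-1)-G_n(j)$ is the probability that item $j$ is the first member of the $n$-subset. It lies between $0$ and $n/d\le\beta/b$. Hence $\|f_1\|_{H^2}\le(1+\beta)B$ and $\|f_2\|_{H^2}\le B$.

\paragraph{Step 4: the slit disk.}
Substitute $by=r\zeta/(1-r\zeta)$ and write $g(\zeta)=H(y)$. This function is holomorphic near $\overline\bbD$. Since $b=r^2/(1-r^2)$, we have $z=(r-\zeta)/(1-r\zeta)$, which is an automorphism of the disk. On the unit circle,
\[
|g(\zeta)-c_0|\le\frac{2|f_1(z)|+|f_2(z)|}{\sqrt b\,|1-r\zeta|},\qquad
\Bigl|\frac{\dif z}{\dif\zeta}\Bigr|=\frac1{(1+b)|1-r\zeta|^2}.
\]
Changing variables gives
\[
\|g-c_0\|_{H^2}\le\sqrt{1+1/b}\,\bigl(2\|f_1\|_{H^2}+\|f_2\|_{H^2}\bigr)\le CB.
\]
Set $f(\zeta)=g(r\zeta)/H(0)$ and $c_1=c_0/H(0)$. Then $f(0)=1$ and $\|f-c_1\|_{H^2}\le CB$.

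Let $\zeta\in[\Delta',1]$. Since $r^{-2}=1+1/b\le1+\eta_0$, we have $r^2\zeta\ge(1+\eta_0)\Delta$, and so
\[
by_0=(1+\eta_0)\beta\le\frac{r^2\zeta}{1-r^2\zeta}\le b.
\]
Thus \eqref{eq:slit} gives $|f|\le7\tau$ on $[\Delta',1]$. By Cauchy--Schwarz, $|f(\Delta')-c_1|\le CB(1-\Delta'^2)^{-1/2}$. It follows that $|c_1|\le7\tau+CB$ and $\|f\|_{H^2}\le C\tau\sqrt N$. Lemma~\ref{lem:slit} now yields
\[
1\le\sqrt2\,(7\tau)^{1-2\kappa_{\Delta'}}\bigl(C\tau\sqrt N\bigr)^{2\kappa_{\Delta'}}\le C\tau N^{\kappa_{\Delta'}}.
\]
By concavity of the arctangent, $\kappa_{\Delta'}\le(1+\eta_0)\kappa_\Delta\le\kappa_\Delta/(1-\eta)$. Solving for $N$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:lower_small}}\label{app:small}
The event $\{\sum_{v\ne w}X_v<\beta X_w\}$ has probability $\Delta^d$ when $q=0$, and probability zero when $|q|\ge\beta$. Its probability is at most $\Delta^d$ for every $q$, because conditioning on $w$ only raises the ratios $X_v/X_w$ in \eqref{eq:rep}. Lemma~\ref{lem:score} with $\alpha=0$ and $V=\Delta^{-d}$ gives the upper bound.

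For the lower bound, put $\beta'=(1+1/d)\beta\le1$ and $h=\beta/(d(d+1))$. Let $f$ be the survival function of $\beta$ plus a sum of $d+1$ independent uniform variables on $[0,h]$. Then $f$ is $C^d$, equals $1$ on $[0,\beta]$, and vanishes on $[\beta',\infty)$. Differentiating $j-1$ factors of the convolution shows that $\int|f^{(j)}|\le(2/h)^{j-1}$ for $1\le j\le d$.

Define a signed measure $\nu$ on $[0,\infty)^d$ as follows. It has a unit atom at the origin. On each face where exactly $j\ge1$ specified coordinates are positive, it has density $f^{(j)}(|q|)$ with respect to $j$-dimensional Lebesgue measure. The fundamental theorem of calculus, applied in each coordinate, gives
\begin{equation}\label{eq:cdf}
\nu\{q:q_v\le x_v\ \forall v\}=f(|x|).
\end{equation}
So $\nu$ has total mass zero. It is permutation invariant. Apart from the atom, it is supported on $\{\beta\le|q|\le\beta'\}$, where every vector is regular. Since $2\beta'/h\le8d^2$, its variation on a face of dimension $j$ is
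\[
\int|f^{(j)}(s)|\frac{s^{j-1}}{(j-1)!}\,\dif s\le\frac{(8d^2)^{j-1}}{(j-1)!}\le d^de^{8d}.
\]
Thus $\|\nu\|\le(2e^8d)^d$, and $4\tau\|\nu\|\le1$ if $c=1/(8e^8)$.

Let $Q_\nu=\int Q_q\,\nu(\dif q)$. Condition on $(X,u)$, and put $R=(X_v/X_u)_{v\ne u}$. Token $u$ is selected when $q\le R$ coordinatewise, a set of $\nu$-mass $f(|R|)$. A token $v\ne u$ is selected when $q_v=sR_v$ and $q\le sR$ for some $s>1$. Ties have $|\nu|$-measure zero. Differentiating \eqref{eq:cdf} in $x_v$, we find that this set has $\nu$-mass
\[
\int_1^\infty f'(s|R|)R_v\,\dif s=-f(|R|)\frac{R_v}{|R|}.
\]
The squares of these $K$ masses sum to at most $2$. All of them vanish outside the event $\{\sum_{v\ne u}X_v<\beta'X_u\}$. As $\beta'\le1$, these events are disjoint for different $u$. Each has probability $(\beta'/(1+\beta'))^d\le e\Delta^d$. The density $\dif Q_\nu/\dif Q_0$ at $(X,w)$ is the sum over $u$ of the masses assigned to $w$. Hence
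\[
\int\Bigl(\frac{\dif Q_\nu}{\dif Q_0}\Bigr)^2\dif Q_0\le\frac1K\cdot K\cdot2e\Delta^d=2e\Delta^d.
\]
Take $Q=\frac12(Q_0+Q_{|\nu|/\|\nu\|})$ and $D=2\tau Q_\nu$. Then $Q\pm D$ are feasible, with proportions $4\tau$ apart, and $\chi^2\le16e\tau^2\Delta^d$. Lemma~\ref{lem:lecam} completes the proof.\qed

\section{Proofs of the Main Results}\label{app:main}
\subsection{Proof of Theorem~\ref{thm:main}}
Write $k=k(\tau)$ and $k_+=k(\tau/2)$. By Lemma~\ref{lem:degree}, both have order $\sqrt{d(d\wedge L)}$, and $E_{k-1}\ge\max\{\tau,2^{-k}\}$. Apply Theorem~\ref{thm:upper_or} with degree $k_+$ and $\gamma=\tau/4$, and apply Theorem~\ref{thm:lower_moderate}. Since $\Delta\le\beta\le2\Delta$, we get, for every $\eta\in(0,1)$,
\begin{align}
\log N^*&\le2L+k_+\log(1+\rho)+Ck_+,\label{eq:up}\\
\log N^*&\ge(2L-k\log4)_++(1-\eta)k\log(1+c\eta^2\rho)-\log5.\label{eq:low}
\end{align}

\paragraph{Proof of \eqref{eq:main}.}
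Suppose that $d\le L/\Delta$, so that $\rho\ge1$. The first two lines of \eqref{eq:main} then have the order of $L+k\log(1+\rho)$. The upper bound is \eqref{eq:up}. For the lower bound, take $\eta=1/2$ in \eqref{eq:low} and use
\[
\log(1+c\rho)\gtrsim\log(1+\rho)\gtrsim1,\qquad (2L-k\log4)_++k\gtrsim L.
\]
The additive constant is absorbed because $\log(eN^*)\ge1$.

Now suppose that $d\ge L/\Delta$. The upper bound is Theorem~\ref{thm:upper_tilt} with $\theta=0$, as $\kappa_\Delta\asymp\sqrt\Delta$. For the lower bound, $N^*$ is nondecreasing in $d$: one can add tokens of probability zero and simulate their coordinates of $X$. The case already proved, with $d$ replaced by $\lfloor L/\Delta\rfloor\ge L$, gives $\log(eN^*)\gtrsim L/\sqrt\Delta$.

\paragraph{Proof of \eqref{eq:sharp}.}
Suppose that $d\Delta/L\to0$, so that eventually $\rho\ge1$. Along a subsequence where $d/L\to0$, we have $k\le d=o(L)$. Along a subsequence where $d/L$ is bounded away from zero, we have $\rho\to\infty$. Hence $k=o(L+k\log\rho)$.

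Next, $k_+/k\to1$. Indeed, if $d\le L$, then $\tau<2^{-d}$ and $k=k_+=d$. If $d>L$, then Lemma~\ref{lem:degree} gives $k_+-k\lesssim\sqrt d\lesssim k/\sqrt L$. The first line of \eqref{eq:sharp} now follows from \eqref{eq:up} and \eqref{eq:low}, by letting $\tau\to0$ and then $\eta\to0$.

If $d\Delta/L\to\infty$, Theorem~\ref{thm:lower_large} eventually applies for each fixed $\eta$. Together with Theorem~\ref{thm:upper_tilt} for $\theta=0$, it gives the second line.\qed

\subsection{Proofs of Corollaries~\ref{cor:degree} and \ref{cor:threshold}}
For Corollary~\ref{cor:degree}, let $k=k(\tau)$, so that $E_k<\tau<E_{k-1}$. Theorem~\ref{thm:lower_moderate} with $\eta=0$ and Theorem~\ref{thm:upper_or} with $\gamma=(\tau-E_k)/2$ give
\[
\tfrac15(2d\Delta)^{-k}\le N^*\le\gamma^{-2}(C/\Delta)^k.
\]

For Corollary~\ref{cor:threshold}, Theorem~\ref{thm:upper_tilt} always gives $N^*\lesssim_\Delta\tau^{-1/\kappa_\Delta}$. It improves this by a factor $\tau^{c}$, for some $c>0$, along any subsequence where $d/L$ is bounded. It improves it by a factor $o(1)$ when $d=o(L^2)$. The lower bounds come from Theorem~\ref{thm:lower_large}. When $d/L\to\infty$, take $\eta$ fixed and arbitrarily small. When $d\ge L^4$, take $\eta=(C/\Delta)^{1/3}/L$.\qed

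\section{Auxiliary Results}\label{app:aux}
\begin{Lemma}\label{lem:degree}
For $1\le j\le d$, we have $E_{j-1}\ge2^{-j}$. For $\tau\le1/3$, we have $k(\tau)\asymp\sqrt{d(d\wedge L)}$ and $k(\tau/2)\le k(\tau)+C\sqrt d$.
\end{Lemma}
\begin{proof}
If $\deg A<j$, the $j$-th difference of $\indi\{m=0\}-A(m)$ at zero has modulus $1$. It is at most $2^j$ times the approximation error, which proves the first claim. In particular, $k(\tau)=d$ for $\tau<2^{-d}$.

For $2^{-d}\le\tau\le1/3$, the estimate $k(\tau)\asymp\sqrt{dL}$ is the theorem of \cite{BCWZ}; see also \cite[Theorem~1 and Section~2.2]{dW}.

Finally, let $A$ and $A_1$ have errors at most $\tau$ and $1/5$. Then $AA_1/(A(0)A_1(0))$ has error at most $\tau/(4(1-\tau))\le\tau/2$. So $k(\tau/2)\le k(\tau)+k(1/5)$.
\end{proof}

\begin{Lemma}[Chai and Wang \cite{CW}]\label{lem:laguerre}
For $\Delta,\gamma\in(0,1)$, there is a polynomial $\psi$ with the following property. If $Y$ is exponential with mean $p\in(0,1]$, then
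\[
\E\psi(Y)=1\ \text{ if }p=1,\qquad|\E\psi(Y)|\le\gamma\ \text{ if }p\le1-\Delta,\qquad\E\psi(Y)^2\le\gamma^2(8/\gamma)^{1/\kappa_\Delta}.
\]
\end{Lemma}
\begin{proof}
For each $\lambda\ge1$, Lemma~2 of \cite{CW} gives a real polynomial $f(z)=\sum_ja_jz^j$ with $f(0)=1$, with $|f|\le8e^{-2\lambda\kappa_\Delta}$ on $[\Delta,1)$, and with $|f|\le8e^{\lambda(1-2\kappa_\Delta)}$ on $\overline\bbD$. Let $\psi$ be the combination of Laguerre polynomials with the coefficients $a_j$. Appendix~A.1 of \cite{CW} shows that $\E\psi(Y)=f(1-p)$ and $\E\psi(Y)^2\le\sup_{\overline\bbD}|f|^2$. Choose $\lambda=\log(8/\gamma)/(2\kappa_\Delta)$.
\end{proof}

\begin{Lemma}\label{lem:slit}
Let $f$ be holomorphic near $\overline\bbD$. Suppose that $\|f\|_{H^2}\le M$ for some $M>0$, and that $|f|\le\alpha$ on $[\Delta,1]$. Then $|f(0)|\le\sqrt2\,\alpha^{1-2\kappa_\Delta}M^{2\kappa_\Delta}$.
\end{Lemma}
\begin{proof}
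Let $g$ be holomorphic in $\bbD$ and continuous on $\overline\bbD$. The two-constants theorem for the slit disk, in the form proved in \cite[Claim~1 and Appendix~A.5]{CW}, states that
\[
|g(0)|\le\Bigl(\sup_{[\Delta,1)}|g|\Bigr)^{1-2\kappa_\Delta}\Bigl(\sup_{\overline\bbD}|g|\Bigr)^{2\kappa_\Delta}.
\]
Let $\Phi$ be the outer function with $|\Phi|^2=1+|f|^2/M^2$ on the unit circle. This boundary modulus is smooth and at least $1$, so $\Phi$ is continuous on $\overline\bbD$ and $|\Phi|\ge1$ there. Jensen's inequality gives $|\Phi(0)|\le\sqrt2$. Apply the displayed inequality to $g=f/\Phi$, which is bounded by $M$ on the disk and by $\alpha$ on the slit.
\end{proof}

\end{document}
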